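# Approximating the True Coordinate-Wise Median in Byzantine Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that aggregates gradients under Byzantine failures cannot tell which of $n$ vectors in $\mathbb{R}^d$ are honest. With up to $t$ faulty clients, it knows only a set of possible coordinate-wise medians, and the radius of this set is the smallest error it can guarantee. We ask how close efficient algorithms can come to this error. For $t<n/3$, the answer is governed by $\min\{d,2^t\}$.

We prove that the Hyperbox algorithm has approximation ratio $O(\sqrt{\min\{d,2^t\}})$, and that neither term can be improved. Exhaustive search has ratio $1$, while the plain median has ratio $2$. We give a polynomial-time algorithm with box validity and ratio $2-\Omega(1/\min\{d,2^t\})$. This gain over the plain median is optimal up to a constant in the exponent: under the randomized Exponential Time Hypothesis, no polynomial-time algorithm has ratio $2-d^{-o(1)}$ or $2-2^{-o(t)}$. We further show that the radius is NP-hard to estimate within $d^{1/2-\varepsilon}$, so the median hyperbox gives an almost optimal efficient error certificate. In the decentralized setting, two preliminary rounds reduce the ratio of the Hyperbox algorithm to less than $3$.

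**CCS Concepts:** • Computing methodologies → Distributed algorithms; • Theory of computation → Problems, reductions and completeness.

**Keywords:** federated learning, Byzantine failures, coordinate-wise median, box validity, hardness of approximation

## 1 Introduction

In federated learning, clients train a common model by repeatedly combining their local gradients into one vector. A server may do this for them, or they may run an approximate agreement protocol. The coordinate-wise median (CWM) is a popular rule for this step, since it is cheap and a minority of Byzantine clients cannot move it arbitrarily far.

Cambus, Melnyk, Milentijević and Schmid [6] study two algorithms built on this rule. The Minimum Diameter (MD) algorithm returns the median of one subset of $n-t$ vectors. The Hyperbox algorithm encloses the medians of all such subsets in a box and returns its midpoint. Both satisfy box validity, meaning that each output coordinate lies in the range of the honest values. This range can be much wider than the uncertainty about the honest median. Validity therefore does not tell us how much is lost by replacing exponentially many possible medians with one of them, or with their bounding box. Nor does it tell us whether an efficient algorithm can avoid the loss.

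In this work, we answer both questions. We compare the error of an algorithm with the radius $r$ of the smallest ball around the possible medians. Our starting point is that their bounding box exceeds this ball by a factor of at most $\sqrt\kappa$, where

$$\kappa=\min\{d,\,2^{t+3}\}.$$

For a fixed number of faults, this factor is bounded independently of the model size and the number of clients. For $t<n/3$, we obtain the following bounds.

| | Upper bound | Lower bound |
|---|---|---|
| Ratio of the Hyperbox algorithm | $\sqrt\kappa$ | $\Omega(\sqrt d)$, and $\Omega(2^{t/2})$ |
| Ratio in polynomial time | $2-\frac1{2\kappa}$ | $2-d^{-\Omega(1)}$, and $2-2^{-\Omega(t)}$ (randomized ETH) |
| Factor for estimating $r$ in polynomial time | $\sqrt\kappa$ | $d^{1/2-\varepsilon}$ (P $\neq$ NP) |

Each lower bound is a worst case over the remaining parameters. The second row is our main result. The received vectors contain enough information to reach ratio $1$, yet an efficient server can improve on the ratio $2$ of the plain median only by a vanishing amount. All results concern a single aggregation step, and we make no claim about the convergence of training.

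## 2 Related work

Yin et al. [20] analyze gradient descent with the coordinate-wise median, and Allouah et al. [1] bound the distance of this rule from the honest mean. Stolz and Wattenhofer [16] and Melnyk and Wattenhofer [15] study agreement near the honest median, with error measured in ranks. Recent validity conditions [7] relate the output to the smallest ball around the honest inputs.

The approximation ratio we use was introduced for the mean by Cambus and Melnyk [3], whose Hyperbox algorithm has ratio $2\sqrt d$. Cambus et al. [5] refine this to $2\sqrt{\min\{n,d\}}$ and show that box validity rules out a constant ratio for the mean. For the geometric median, the Hyperbox algorithm has ratio at most $2\sqrt d$, and the centralized MD algorithm has ratio at most $2$ [4]. The lower bounds in these works are information-theoretic. The paper closest to ours [6] defines the possible coordinate-wise medians and their hyperbox, but does not study approximation ratios.

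In information-based complexity, it is classical that the center of the possible answers is optimal, and that any possible answer is optimal up to a factor $2$ [17]. Hopkins and Li [12] give computational barriers for robust mean estimation under moment assumptions. We are not aware of an earlier computational lower bound for the ratio of [3].

We borrow several tools. The midpoint of a distant pair is used in the MidExtremes algorithm of Függer and Nowak [11]. Our main reduction uses isolation [10, 18] and pairs of voters who cancel each other, as in McGarvey's theorem [14]. Like Lin's reduction for bicliques [13], it exploits that $\binom\ell2$ edges fit on $\ell$ vertices only if they form a clique. Our second reduction uses polynomial hashing in the style of [19] and gap amplification by graph products [2].

## 3 Preliminaries

### 3.1 Distributed machine learning

There are $n$ clients with input vectors $v_1,\dots,v_n\in\mathbb{R}^d$. An unknown number $f\le t$ of them are Byzantine, where $1\le t<n/2$. The others form the honest set $H$. We write $v[k]$ for coordinate $k$ of $v$, and $\|\cdot\|$ for the Euclidean norm. Logarithms are binary, and running times refer to rational inputs.

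**Centralized model.** A server receives one vector from each client in some set $M\supseteq H$ and computes the output.

**Decentralized model.** As in [6], clients broadcast in synchronous rounds. An honest broadcast reaches everyone. A Byzantine broadcast may reach only some clients, but two honest clients never accept different vectors from it. Here, $M$ is the set of clients whose first broadcast is accepted by some honest client, and $v_i$ is the accepted vector.

**Aggregation rule.** For $A\subseteq M$, let $CWM(A)[k]$ be the median of the values $v_i[k]$, $i\in A$. For even $|A|$, this is the average of the two central values. The *true median* is $CWM^*=CWM(H)$, and the *plain median* is $CWM(M)$. We use two elementary facts.

- **(M1)** Deleting a largest value does not increase the median. Deleting a smallest value does not decrease it.
- **(M2)** At least half of the values are at least the median, and at least half are at most the median. Hence an interval containing more than half of the values contains the median.

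### 3.2 Multidimensional approximate agreement

**3.2.1 Validity conditions.** The *trusted hyperbox* $TH$ is the smallest axis-parallel box containing the honest inputs. *Box validity* requires the output to lie in $TH$. In the decentralized model, *$\varepsilon$-agreement* requires the honest outputs to be within distance $\varepsilon$ of each other.

**3.2.2 Approximation of the true median.** Any set of at least $n-t$ clients in $M$ could be the honest set.

**Definition 3.1 (Possible medians).** Let $S=\{CWM(A): A\subseteq M,\ |A|\ge n-t\}$. We denote the center and radius of the smallest ball containing $S$ by $o$ and $r$.

**Definition 3.2 (Approximation ratio).** An algorithm has ratio $\alpha$ if, in every execution, the output $z$ of the server or of any honest client satisfies $\|z-CWM^*\|\le\alpha r$. A randomized algorithm must achieve this with probability at least $2/3$ for all inputs and every honest set.

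The set $S_{CWM}$ in [6] uses only subsets of size exactly $n-t$. We include larger subsets so that $CWM^*\in S$ also when $f<t$. All our lower bounds hold, with the same proofs, for the smaller set.

**Definition 3.3 (Median hyperbox).** Let $a[k]$ be the median of the $n-t$ smallest received values in coordinate $k$, and let $b[k]$ be the median of the $n-t$ largest. Then $CWMBox=\prod_k[a[k],b[k]]$, and its half-diagonal is $\rho=\|b-a\|/2$.

By (M1), $CWMBox$ is the bounding box of $S$, and it coincides with the box of [6]. If $t<n/3$, every set of at least $n-t$ clients has a strict honest majority. Thus (M2) gives

$$S\subseteq CWMBox\subseteq TH. \tag{1}$$

For $t<n/3$, the **Hyperbox algorithm** returns $(a+b)/2$, since its intersection with the locally trusted hyperbox has no effect in this range. In the decentralized version, each client applies this rule in every round to the vectors it receives. Each round keeps the honest vectors inside their previous bounding box and at least halves every edge of that box [6, Theorem 4.7].

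## 4 Approximating the true median: algorithms and analysis

Every point of $S$ is within $2r$ of $CWM^*$, so the plain median and the MD algorithm have ratio $2$. To analyze the Hyperbox algorithm and to go below $2$, we first find two possible medians that are far apart.

**Lemma 4.1.** *In polynomial time, one can compute $u,w\in S$ with $\|u-w\|\ge2\rho/\sqrt\kappa$.*

*Proof.* We compute two pairs and keep the one with the larger distance. A longest edge of $CWMBox$ has length at least $2\rho/\sqrt d$. In its coordinate, take the $n-t$ clients with the smallest values and the $n-t$ clients with the largest values. The medians of these two sets form the first pair, at distance at least $2\rho/\sqrt d$.

For the second pair, let $w=CWM(M)$. By the triangle inequality, $\|b-w\|\ge\rho$ or $\|a-w\|\ge\rho$. By symmetry, assume the former. Put $h=n-t$ and $j=|M|-h\le t$. If $j=0$, then $\rho=0$ and we are done.

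Otherwise, sort the clients by coordinate $k$, and let $Z_k$ consist of the first $j+\lceil h/2\rceil-1$ of them. Deleting any $j$ clients of $Z_k$ leaves the same central values as deleting the first $j$. Therefore,

$$T\subseteq Z_k,\ |T|=j\quad\Longrightarrow\quad CWM(M\setminus T)[k]=b[k].$$

We build $T$ greedily, starting from the empty set. Give coordinate $k$ the weight $(b[k]-w[k])^2$, and call it *alive* while $T\subseteq Z_k$. Suppose that $i\ge1$ clients remain to be chosen. For every alive $k$, the fraction of $M\setminus T$ lying in $Z_k$ is

$$\frac{\lceil h/2\rceil-1+i}{h+i}.$$

This is at least $1/2$ for $i\ge2$, and at least $1/4$ for $i=1$. By averaging, some client can be added to $T$ while keeping this fraction of the alive weight.

After $j$ steps, the alive weight is at least $2^{-j-1}\|b-w\|^2$. Thus $u=CWM(M\setminus T)$ satisfies $\|u-w\|^2\ge2^{-t-1}\rho^2=4\rho^2/2^{t+3}$. □

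The ball of radius $\rho$ around $(a+b)/2$ contains $S$, and $\|u-w\|\le 2r$. This yields:

**Corollary 4.2.** $r\le\rho\le\sqrt\kappa\,r$.

### 4.1 Centralized algorithms

We begin with the Hyperbox algorithm.

**Theorem 4.3.** *For $t<n/3$, the Hyperbox algorithm has ratio $\sqrt\kappa$. Moreover:*

1. *For every $t$, there is an execution with error at least $2^{t/2}r/4$, where $r>0$.*
2. *For every $d$, there is an execution with $n=4t=O(\log^3 2d)$ and error at least $\sqrt d\,r/182$, where $r>0$.*

The lower bounds use two constructions that we need again in Section 5. Call a coordinate *critical* if all $n$ clients hold $0$ or $2$ in it, and the zeros outnumber the twos by exactly $t$. Deleting at most $t$ clients then creates a tie only if exactly $t$ zeros are deleted. Otherwise, the zeros remain a strict majority. For a critical coordinate $k$ and $|T|\le t$, we obtain

$$CWM([n]\setminus T)[k]=\begin{cases}1&\text{if $|T|=t$ and $v_i[k]=0$ for all $i\in T$,}\\0&\text{otherwise.}\end{cases} \tag{2}$$

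The second construction lets majority votes evaluate prescribed linear forms. The clients form $K$ groups of size $N$ and hold vectors in $\{0,1\}^d$. For a set $A$ of clients, let $y_g\in[0,1]$ be the fraction of group $g$ that belongs to $A$, and define

$$\mathrm{bal}_k(A)=\frac1N\sum_{i\in A}(2v_i[k]-1).$$

The median $CWM(A)[k]$ is $1$ if this balance is positive, and $0$ if it is negative.

**Lemma 4.4.** *Given rationals $\lambda_{kg}\in[-1,1]$ for $k\in[d]$ and $g\in[K]$, one can deterministically construct such inputs in polynomial time, with $N=O((K^2\log 2d)^3)$ and the following property. For every set $A$ of clients,*

$$\Big|\mathrm{bal}_k(A)-\sum_g\lambda_{kg}y_g\Big|<\frac18 \tag{3}$$

*holds for all but at most $512K^2$ coordinates $k$. If $A$ is a union of groups, it holds for all $k$.*

*Proof.* Let $D=\lceil\log 2d\rceil$, and choose a prime $P$ between $512K^2D$ and $1024K^2D$. Fix distinct polynomials $\varphi_1,\dots,\varphi_d$ over $\mathbb{F}_P$ of degree less than $D$. Index each group by $\mathbb{F}_P^3$, so that $N=P^3$ and $n=KN$.

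Choose integers $0\le\theta_{kg}\le P$ such that $\mu_{kg}=2\theta_{kg}/P-1$ is within $1/P$ of $\lambda_{kg}$. Client $(x_1,x_2,x_3)$ of group $g$ holds $1$ in coordinate $k$ exactly if

$$\big(x_2\varphi_k(x_1)+x_3\big)\bmod P<\theta_{kg}.$$

Define $\xi_k\in\mathbb{R}^n$ by $\xi_k(i)=2v_i[k]-1-\mu_{kg}$ for each client $i$ in group $g$.

Fix $g$ and $x_1$, and let $(x_2,x_3)$ be uniform. Then $\xi_k$ has mean $0$ and variance at most $1$. For $k\ne k'$, the variables $\xi_k$ and $\xi_{k'}$ are independent unless $\varphi_k(x_1)=\varphi_{k'}(x_1)$. This equality holds for fewer than $D$ values of $x_1$. Hence

$$\|\xi_k\|^2\le n,\qquad|\langle\xi_k,\xi_{k'}\rangle|\le\frac{nD}P\le\frac n{512K^2}.$$

We have $\mathrm{bal}_k(A)=\sum_g\mu_{kg}y_g+\langle\xi_k,\mathbf 1_A\rangle/N$. Replacing $\mu$ by $\lambda$ changes the sum by at most $K/P<1/16$. If $A$ is a union of groups, the inner product vanishes, and (3) follows.

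For general $A$, suppose that $q$ coordinates violate (3). Each satisfies $|\langle\xi_k,\mathbf 1_A\rangle|\ge N/16=n/(16K)$. Add these vectors $\xi_k$, with signs that make the inner products positive. The Cauchy–Schwarz inequality gives

$$\Big(\frac{qn}{16K}\Big)^2\le n\Big(qn+\frac{q^2n}{512K^2}\Big),$$

and thus $q\le512K^2$. □

*Proof of Theorem 4.3.* The true median lies in $CWMBox$, so the error is at most $\rho\le\sqrt\kappa\,r$. In both lower bounds, all $n$ vectors arrive.

For the first bound, choose $n\ge\max\{t^2,3t+1\}$ with $n+t$ even. Create one critical coordinate for every possible set of $(n+t)/2$ clients holding $0$. By (2), $S\subseteq\{0,1\}^d$ and $CWMBox=[0,1]^d$. The error is therefore $\sqrt d/2$, whichever $t$ clients are Byzantine. The fraction of coordinates in which $t$ given clients all hold $0$ is

$$\prod_{i=0}^{t-1}\frac{(n+t)/2-i}{n-i}\le2^{-t}\Big(1+\frac tn\Big)^t\le e\,2^{-t}.$$

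So $S$ lies within distance $\sqrt{e2^{-t}d}$ of the origin, and the ratio is at least $2^{t/2}/(2\sqrt e)>2^{t/2}/4$.

For the second bound, apply Lemma 4.4 with $K=4$ and all $\lambda_{kg}=-1/8$, and let $t=N$. If $|A|\ge n-t$, then $\sum_g\lambda_{kg}y_g\le-3/8$. Hence $CWM(A)$ has at most $8192$ nonzero coordinates, and $r<91$.

Let three of the groups be honest, so that $CWM^*=0$ and $a=0$. In every coordinate, the balance of all clients lies in $(-5/8,-3/8)$. Deleting $t$ zeros raises it by $1$, so $b=(1,\dots,1)$. The error is again $\sqrt d/2$. □

Next, we replace the midpoint of the box by the midpoint of the pair from Lemma 4.1.

> **Algorithm 1** Centralized Chord algorithm
>
> 1: Collect the vectors of the clients in $M$
> 2: Compute $u,w\in S$ as in Lemma 4.1
> 3: **return** $(u+w)/2$

**Theorem 4.5.** *Algorithm 1 runs in polynomial time and has ratio $1+\sqrt{1-1/\kappa}\le2-\frac1{2\kappa}$. For $t<n/3$, it satisfies box validity.*

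*Proof.* Let $z$ be the output. Since $\rho\ge r$, we have $\|u-w\|\ge2r/\sqrt\kappa$. By the parallelogram law,

$$\|z-o\|^2=\frac{\|u-o\|^2+\|w-o\|^2}2-\frac{\|u-w\|^2}4\le r^2\Big(1-\frac1\kappa\Big).$$

The ratio follows from $\|o-CWM^*\|\le r$. Box validity follows from (1). □

For comparison, we record what is possible without a limit on computation.

**Lemma 4.6.** *The best ratio of a deterministic algorithm with box validity is $1$ for $t<n/3$, and $2$ for $n/3\le t<n/2$.*

*Proof.* Every point of $S$ may be the true median, so no ratio below $1$ is possible. For $t<n/3$, the server enumerates $S$ and returns $o$. This point lies in the convex hull of $S$, and hence in $TH$.

For $t<n/2$, the plain median has ratio $2$ and satisfies box validity by (M2). Now let $n\le3t$ and $d=1$, with $t$ inputs equal to $1$ and the rest equal to $0$. The zeros may be the honest inputs, so box validity forces the output $0$. Here $a=0$, $b\ge1/2$ and $r=b/2$. If the $n-t$ largest inputs are honest instead, the error is $b=2r$. □

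### 4.2 Decentralized algorithms

Theorem 4.3 also holds for the decentralized Hyperbox algorithm. In the first round, each local box contains $CWM^*$ and lies in $CWMBox$. Each honest midpoint is therefore within $(b[k]-a[k])/2$ of $CWM^*[k]$ in coordinate $k$, and later rounds preserve this. For the lower bounds, all first broadcasts reach everyone. The honest clients then compute the centralized output and keep it.

Algorithm 2 removes the dependence on $\kappa$ by taking the plain median twice before the first midpoint.

> **Algorithm 2** Distributed median-first Hyperbox algorithm, code for client $i$
>
> 1: **for** rounds $1$ and $2$ **do**
> 2: &emsp; broadcast $v_i$ and replace it by the CWM of all received vectors
> 3: **for** each further round **do**
> 4: &emsp; broadcast $v_i$ and replace it by the midpoint of the local $CWMBox$

**Theorem 4.7.** *For $t<n/3$, Algorithm 2 satisfies box validity and has ratio*

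$$1+\sqrt{\frac{2(n-t)}{n-2t}}<3.$$

*If the diagonal of $TH$ is at most $\Delta$, where $\Delta\ge\varepsilon$, it reaches $\varepsilon$-agreement after $2+\lceil\log(\Delta/\varepsilon)\rceil$ rounds.*

*Proof.* By (M2), the first two rounds keep the honest vectors in $TH$. Validity and agreement then follow from the properties of the Hyperbox rounds.

For the ratio, we use a counting argument familiar from robustness bounds for the median [1]. After round 1, each honest client $i$ holds a vector $u_i\in S$. Let $z$ be an honest output, and fix a coordinate $k$ with $z[k]\ge o[k]$. The opposite case is symmetric.

Some honest client holds a value of at least $z[k]$ after round 2. It computed this value from $n-f$ honest values and $f'\le f$ others. By (M2), the number of honest $i$ with $u_i[k]\ge z[k]$ is at least $(n-f+f')/2-f'\ge(n-2f)/2$. Each of them satisfies $|u_i[k]-o[k]|\ge|z[k]-o[k]|$. Squaring and summing over all coordinates gives

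$$\frac{n-2f}2\,\|z-o\|^2\le\sum_{i\in H}\|u_i-o\|^2\le(n-f)r^2.$$

The claim follows from $f\le t$ and $\|o-CWM^*\|\le r$. □

## 5 Hardness Results

Lemma 4.6 leaves room between the ratio of Algorithm 1 and the optimum. We now show that the obstacle is computational.

The *randomized Exponential Time Hypothesis* (ETH) states that, for some $\sigma>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\sigma\nu})$. We use two known results about graphs on $m$ vertices.

- **(H1)** Under the randomized ETH, for every $C$ there is an $\ell\ge3$ such that no bounded-error algorithm decides $\ell$-Clique in time $O(m^C)$. This follows from the standard reduction from 3-SAT to Clique, see [8] and [9, Chapter 14].
- **(H2)** For every $\varepsilon>0$, it is NP-hard to approximate the independence number within a factor $m^{1-\varepsilon}$ [21].

**Can an efficient algorithm gain more than Algorithm 1?** The following theorem matches Theorem 4.5 up to the constant in the exponent, which we do not determine.

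**Theorem 5.1.** *Assume the randomized ETH. For every $c\ge1$ there is an $\eta>0$ such that no randomized algorithm with running time $O((nd)^c)$ has ratio*

$$2-\max\{d,2^t\}^{-\eta}.$$

*This holds even if $t<n/3$, no validity condition is imposed, and the ratio is required only for sufficiently large $d$ and $t$. In particular, no polynomial-time algorithm has ratio $2-d^{-o(1)}$ or $2-2^{-o(t)}$.*

We encode a graph in the inputs. If it has no clique, all possible medians are near the origin. If it has exactly one clique, one possible median is far away, and all others lie close to the ball whose diameter joins it to the origin. A ratio noticeably below $2$ then forces the output away from the origin, which reveals that a clique exists. We first make the clique unique by a standard isolation argument.

**Lemma 5.2.** *Fix $\ell$. From a graph $G_0$ on $m$ vertices, one can sample in time $O(m^2)$ a graph $G$ on at most $\ell m$ vertices with the following properties. If $G_0$ has no $\ell$-clique, neither does $G$. Otherwise, $G$ has exactly one $\ell$-clique with probability $\Omega(\log^{-\ell}m)$.*

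*Proof.* Take $\ell$ copies of the vertex set, and join vertices in different copies if their originals are adjacent. Process the copies in order. For each, choose $j\in\{1,\dots,\lceil\log m\rceil+1\}$ uniformly, and keep each vertex independently with probability $2^{-j}$.

Suppose that $x\ge1$ vertices of the current copy still belong to an $\ell$-clique. With probability $\Omega(1/\log m)$, we have $2x\le2^j<4x$. In that case, exactly one of these vertices survives with probability at least $x2^{-j}(1-x2^{-j})\ge1/8$. If this happens in every copy, exactly one clique remains. □

Let $G$ be such a graph, and suppose that it has at most one $\ell$-clique. We may assume that it has an edge. Treat $\ell\ge3$ as a constant, and set

$$L=\Big\lceil\frac{\log m}\ell\Big\rceil,\qquad Q=2(\ell+1)L,\qquad t=\binom\ell2Q,\qquad d=2^{(\ell+1)L},\qquad B=12(2t)^{\ell+1}.$$

For each edge, create $Q$ pairs of clients, each consisting of a *primary* client and its *mirror*. Add $t$ triples of further clients. Then $n>3t$, $nd=O(m^4)$, $d\le2^t$ and $t\le\ell^3L$.

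Sample the $d$ coordinates independently, each as follows.

1. Choose a set $U$ that contains each vertex independently with probability $2^{-L}$.
2. For each edge with both endpoints in $U$, give its primary clients the value $0$ and their mirrors the value $2$. Call these primary clients *forced*.
3. In every other pair and in every triple, independently choose one client uniformly. Give it the value $2$, and give the rest the value $0$.

Each pair is balanced, and each triple has one surplus zero. Every coordinate is thus critical. Let $I$ be the set of coordinates whose set $U$ contains an $\ell$-clique.

**Lemma 5.3.** *For large $m$, the following statements hold with probability at least $1-2/m$.*

1. *Every $s\in S$ lies in $\{0,1\}^d$ and has at most $B$ ones outside $I$.*
2. *If $G$ has an $\ell$-clique, then $|I|\ge2^{L-1}$, and there is a set $T^*$ of $t$ primary clients such that $CWM([n]\setminus T^*)$ equals $1$ throughout $I$.*

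*Proof.* Fix a set $T$ of $t$ clients. Call a coordinate *bad* for $T$ if it lies outside $I$ and all clients of $T$ hold $0$ in it. By (2), the first statement holds if no $T$ has more than $B$ bad coordinates.

Let $V_T$ be the set of endpoints of the edges that have a primary client in $T$. Then $|V_T|\le2t$, so

$$\Pr\big[|U\cap V_T|\ge\ell+1\big]\le(2t)^{\ell+1}2^{-(\ell+1)L}=\frac{(2t)^{\ell+1}}d.$$

Now fix a set $U$ that contains no $\ell$-clique and satisfies $|U\cap V_T|\le\ell$. Then $U\cap V_T$ spans at most $\binom\ell2-1$ edges. Each edge has $Q$ primary clients, so at least $Q$ clients of $T$ are not forced.

Within one pair or triple, any $i$ clients that are not forced all hold $0$ with probability at most $(2/3)^i$. Given $U$, different pairs and triples are independent. Thus all of $T$ holds $0$ with conditional probability at most

$$(2/3)^Q=(4/9)^{(\ell+1)L}\le1/d.$$

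Combining the two cases, a coordinate is bad with probability at most $B/(6d)$. The probability of at least $B$ bad coordinates is therefore at most

$$\binom dB\Big(\frac B{6d}\Big)^B\le\Big(\frac e6\Big)^B\le2^{-B}.$$

Since $t\ge8\log m$, we have $n\le2^t$ for large $m$. A union bound over the at most $2^{t^2}$ sets $T$ bounds the failure probability by $2^{t^2-B}\le1/m$.

For the second statement, let $T^*$ consist of the primary clients of the edges of the unique clique. They are all forced in every coordinate of $I$, so (2) applies. Finally, $|I|$ is binomial with mean $d2^{-\ell L}=2^L\ge m^{1/\ell}$. By the Chernoff bound, it is below half its mean with probability at most $\exp(-2^L/8)\le1/m$. □

*Proof of Theorem 5.1.* Choose $\ell$ from (H1) for $C=4c+1$, and let $\eta=1/(4\ell^3)$. Suppose that an algorithm with the stated running time and ratio exists. On our instances, $\max\{d,2^t\}\le2^{\ell^3L}$, so its ratio is at most $2-\delta$ with $\delta=2^{-L/4}$.

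Give the algorithm all $n$ vectors, and let $z$ be its output. The distribution of $z$ does not depend on which clients are honest, so we may apply the guarantee to an honest set of our choice. Assume that the conclusions of Lemma 5.3 hold.

If $G$ has no $\ell$-clique, then $I=\emptyset$. All of $S$ lies within distance $\sqrt B$ of the origin, and $r\le\sqrt B$. For any choice of $t$ Byzantine clients, with probability at least $2/3$,

$$\|z\|\le\|CWM^*\|+2r\le3\sqrt B.$$

If $G$ has exactly one $\ell$-clique, consider the point that equals $1/2$ on $I$ and $0$ elsewhere. Every $s\in S$ differs from it by $1/2$ in each coordinate of $I$, and by $1$ in at most $B$ other coordinates. Hence $r\le\sqrt{|I|}/2+\sqrt B$. Let $T^*$ be the Byzantine set, so that $\|CWM^*\|\ge\sqrt{|I|}$. With probability at least $2/3$,

$$\|z\|\ge\sqrt{|I|}-(2-\delta)\Big(\frac{\sqrt{|I|}}2+\sqrt B\Big)\ge\frac{\delta\sqrt{|I|}}2-2\sqrt B\ge\frac{2^{L/4}}3-2\sqrt B.$$

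Since $2^L\ge m^{1/\ell}$ and $B=O(\log^{\ell+1}m)$, this exceeds $3\sqrt B$ for large $m$.

Testing whether $\|z\|^2>9B$ thus separates the two cases. Taking a majority over $O(\log m)$ runs reduces the error probability to $3/m$, including the failure of Lemma 5.3.

To decide whether $G_0$ has an $\ell$-clique, apply this test to $\lceil\log^{\ell+1}m\rceil$ independent samples from Lemma 5.2, and accept if any test accepts. If $G_0$ has no clique, all tests reject with probability $1-o(1)$. Otherwise, with probability $1-o(1)$, some sample has exactly one clique and is accepted. The total time is $m^{4c}\log^{O(1)}m=O(m^{4c+1})$, contradicting (H1). □

The bound $2-d^{-\eta}$ persists when $t$ is a constant fraction of $n$. Adding silent Byzantine clients increases $n$ and $t$ equally and leaves $S$ unchanged.

The theorem also applies to decentralized protocols with polynomial total running time. One simulates all clients following the protocol and reads the output of a mirror client, which can be taken to be honest in both cases. We leave open whether the ratio in Theorem 4.7 can be lowered to $2$ by a protocol that also exchanges only current vectors.

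**Can an efficient algorithm certify its error better than the hyperbox?** A ball that is guaranteed to contain the true median must have radius at least $r$. By Corollary 4.2, the ball around $CWMBox$ is too large by a factor of at most $\sqrt d$. This is essentially optimal, even though a point with error at most $2r$ is easy to find.

**Theorem 5.4.** *For every fixed $0<\varepsilon<1/2$, it is NP-hard to compute a number $R$ with $r\le R\le d^{1/2-\varepsilon}r$. This holds even for inputs in $\{0,1\}^d$ and $n=4t$.*

*Proof.* Let $G$ be a graph on $[m]$ with independence number $\alpha(G)$, and let $\ell=\lceil2/\varepsilon\rceil$. We use $K=4m$ groups, of which the first $m$ represent the vertices. There is one coordinate for each tuple $\tau\in[m]^\ell$, so $d=m^\ell$.

Let $X_\tau$ be the set of vertices in $\tau$, and let $Y_\tau$ be the set of vertices with a neighbor in $X_\tau$. Define the linear form

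$$F_\tau(y)=\sum_{g\in X_\tau}y_g-\sum_{g\in Y_\tau}y_g-\frac{|X_\tau|-1/4}{3m}\sum_{g=1}^Ky_g.$$

Its coefficients lie in $[-2,2]$. Apply Lemma 4.4 to the forms $F_\tau/2$, let $t=n/4$, and let all vectors arrive. If $|A|\ge n-t$, then $\sum_gy_g\ge3m$. Therefore,

$$F_\tau(y)\le\frac14-\sum_{g\in X_\tau}(1-y_g)-\sum_{g\in Y_\tau}y_g, \tag{4}$$

with equality if $|A|=n-t$.

We first bound $r$ from above. Given $A$, let $J$ be the set of vertices $g$ such that $y_g>1/2$ and $y_{g'}<1/2$ for every neighbor $g'$ of $g$. This set is independent. For $\tau\notin J^\ell$, inequality (4) gives $F_\tau(y)/2\le-1/8$. If (3) holds in such a coordinate, its median is $0$. Hence $\|CWM(A)\|^2\le\alpha(G)^\ell+8192m^2$.

For the lower bound, let $J$ be any independent set. Let $A_J$ consist of the groups of $J$ and of $3m-|J|$ groups that do not represent vertices. Then $|A_J|=n-t$, inequality (3) holds in every coordinate, and (4) is an equality. It follows that $CWM(A_J)$ is the indicator vector of $J^\ell$. Comparing a maximum independent set with $J=\emptyset$ gives $2r\ge\alpha(G)^{\ell/2}$. Altogether,

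$$\tfrac14\,\alpha(G)^\ell\le r^2\le8193\,m^2\,\alpha(G)^\ell.$$

A number $R$ as in the theorem therefore satisfies

$$\alpha(G)\le(4R^2)^{1/\ell}\le O\big(m^{1-2\varepsilon+2/\ell}\big)\,\alpha(G)\le O\big(m^{1-\varepsilon}\big)\,\alpha(G).$$

The construction is deterministic and takes polynomial time, so the theorem follows from (H2), applied with $\varepsilon/2$. □
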